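# The Price of Switching in Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a Bandit problem with independent Markovian arms, bounded rewards, geometric discounting, and a positive cost of switching to each arm. The loss of a strategy is its shortfall from the value of the same problem without switching costs. We construct a randomized strategy whose loss is within a polylogarithmic factor of the smallest possible loss. The factor depends only on the discount factor and on the ratio of the largest cost to the smallest. For deterministic index strategies, the worst-case factor grows as a power of the effective horizon.

## 1. Introduction and Summary

Banks and Sundaram (1991, Theorem 1) assert that an index strategy remains optimal in the discounted Bandit problem when each arm carries its own switching cost. The assertion is false. The same authors later showed that no index is optimal in all such problems (Banks and Sundaram, 1994).¹ This paper proves an approximate version of their theorem in the same generality, with a strategy that is again assembled from calculations on single arms.

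Let $V_0$ be the value of the problem without switching costs, which the Gittins index strategy attains. The ***loss*** $L(\pi)$ of a strategy $\pi$ is $V_0$ less its payoff net of switching costs. The smallest loss, $L^*$, is the ***price of switching***. Unlike a fraction of the total payoff, this yardstick is unaffected by adding a constant to all rewards, and it stays informative when costs are small.

Write $H=1/(1-\delta)$ for the effective horizon. Let $c>0$ and $\bar c$ be the smallest and largest costs of switching to an arm, the first arm chosen being charged as well. For independent Markovian arms with bounded rewards, Theorem 1 gives a randomized strategy $\sigma$ with

$$L(\sigma)\le O\big(\log^3(2H)\,\log^3(2H\bar c/c)\big)\,L^*.$$

The factor does not depend on the number of arms, their laws, or the scale of the costs. With equal costs it depends on $\delta$ alone. By contrast, Proposition 1 shows that every deterministic index strategy loses a factor $\Omega(H^{1/5})$ on some problem with at most three Bayesian arms and equal costs.

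The closest earlier guarantees concern the whole objective. Guha and Munagala (2009, 2013) obtain constant fractions of the optimal reward in Bayesian problems with a budget for switching. Li and Liu (2022) obtain constant multiples of the optimal total cost in an undiscounted problem with uniform or metric switching costs. Those factors also multiply the part of the objective that would be present if switching were free, so they do not bound $L/L^*$. We know of no earlier general bound on this ratio beyond the trivial factor $H\bar c/c$ of the Gittins strategy.

Section 2 describes the model and derives a formula for the loss. Section 3 treats index strategies. Section 4 defines $\sigma$ and proves Theorem 1.² The result is asymptotic, since its numerical constant is large. We do not know whether an efficiently computable strategy can achieve a constant factor.

> ¹ After the conversion in section 2.1, the 1991 index is the one studied by Asawa and Teneketzis (1996) and Niño-Mora (2008). Jun (2004) surveys the area.
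>
> ² Several ingredients are borrowed. The running minimum of the index comes from Mandelbaum (1986) and Weber (1992); Scully and Terenin (2025) describe its use with random termination. Randomly shifted grids are used as in Arora (1998). Leaving an arm with a probability that balances two costs follows the memoryless on-line algorithms of Raghavan and Snir (1994). The sprint of section 4.3 is selected by a version of Weitzman's (1979) reservation value.

## 2. Bandit Problems: A Description

Subsection 2.1 sets out the model. Subsection 2.2 recalls the solution without switching costs, and subsection 2.3 uses it to express the loss.

### 2.1. Notation and Definitions

There are $K\ge2$ independent arms. Arm $k$ is a Markov chain on a Borel space and moves only when pulled. A pull in state $x$ has expected reward $r_k(x)$, where $r_k$ is bounded and measurable. This covers the Bayesian arms of Banks and Sundaram, whose state is the posterior, and their arms that may fail in use.

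One arm is pulled each period, and payoffs are discounted by $\delta\in(0,1)$. A ***spell*** is a maximal run of consecutive pulls of one arm. Each spell on arm $k$ begins with the payment of a ***fee*** $c_k>0$. Strategies may randomize. If $W(\pi)$ is the expected discounted reward net of fees, then

$$L(\pi)=V_0-W(\pi),\qquad L^*=\inf_\pi L(\pi)\ge c .$$

Banks and Sundaram instead charge $c_k$ on leaving arm $k$. Every strategy then has the same payoff as in our model with rewards $r_k+(1-\delta)c_k$, and this change raises $V_0$ by at most $\bar c$. A bound $L(\sigma)\le\kappa L^*$ in our model therefore gives $V-W(\sigma)\le\kappa(V_0-V+\bar c)$ in theirs, where $V$ is their optimal value.

### 2.2. The Dynamic Allocation Index

The index $G(x)$ of an arm in state $x$ is the least lump sum for which it is optimal to retire at once rather than continue with that arm. Indices are bounded. The ***Gittins strategy*** always pulls an arm of highest index.

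We replace discounting by a random ending. The ***position*** of an arm is the number of times it has been pulled, and $X_k(n)$ is the state of arm $k$ at position $n$. Let $N_1,\dots,N_K$ be unobserved, independent of each other and of the paths, with $P(N_k=n)=(1-\delta)\delta^n$ for $n\ge0$. The game ends just after some arm $k$ is pulled at position $N_k$. Each pull is thus the last with probability $1/H$, and $W(\pi)$ is the expected undiscounted total of rewards less fees.

For $n\le N_k$ put

$$g_k(n)=\min_{0\le t\le n}G(X_k(t)),\qquad Z_k(n)=\min_{n\le t\le N_k}G(X_k(t)),\qquad Y_k=Z_k(0),$$

and set $Z_k(N_k+1)=\infty$. We write $G_k,g_k,Z_k$ for the values at the current position. The first two are observed and the third is not. While the game lasts,

$$Y_k=\min(g_k,Z_k),\qquad Z_k\le G_k,\tag{2.1}$$

and the futures of the arms are independent given the history. A pull can only raise $Z_k$, and does so only if $Z_k=G_k$.

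**Theorem 0** *(Gittins and Jones, 1974; Whittle, 1980). Without fees the Gittins strategy is optimal, and $V_0=E\max_kY_k$. In particular, $EY_k$ is the expected discounted reward from pulling arm $k$ forever.*

The formula is Whittle's product formula. Its factors are $P(Y_k\le m)=E\delta^{\tau_k(m)}$, where $\tau_k(m)$ is the first position at which the index is at most $m$. See also El Karoui and Karatzas (1993).

### 2.3. A Formula for the Loss

At any moment, let $k$ be an arm with the largest $Z_k$, and define

$$F=\sum_{j\ne k}(Z_j-Y_j)+\max_iY_i-Y_k .\tag{2.2}$$

**Lemma 1** *Initially $F=0$. A pull that takes $Z_j$ from $Z$ to $Z'$ raises $F$ by the length of $[Z,Z')\cap(-\infty,\max_{i\ne j}Z_i)$. This length is zero if $j$ has the highest index. For every strategy, $L(\pi)=E[\text{fees}+F]$, evaluated at the end of the game.*

**Proof:** $F$ is the sum of all the $Z_j$ but the largest, less its initial value. This gives the first two claims. If $j$ has the highest index and $Z'>Z$, then $Z=G_j\ge G_i\ge Z_i$ for all $i$, which gives the third.

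At the end, $k$ is the arm pulled last. By the one-arm case of Theorem 0, the rewards of arm $j$ at positions $0,\dots,N_j$ have expected sum $EY_j$. For $j\ne k$, the uncollected ones have the same conditional expected sum as $Z_j$. The expected reward is therefore $E[\sum_jY_j-\sum_{j\ne k}Z_j]=V_0-EF$. □

## 3. An Example

With equal fees, an ***index strategy*** gives each arm a waiting index and an in-use index. These depend on $\delta$, the fee, and the arm's own law and state. The arm pulled last carries its in-use index and all others carry their waiting indices. The highest is pulled, with ties broken by label. The 1991 index has this form.

**Proposition 1** *For every index strategy $\pi$ there are problems with at most three Bayesian arms, equal fees and arbitrarily large $H$ in which $L(\pi)=\Omega(H^{1/5})L^*$.*

**Proof:** For a large integer $\nu$, take $H=\nu^5$, $c=\nu^{-4}$ and $\beta=1/\nu$. A *risky* arm is good with probability $p$. A good arm pays 1 with probability $\beta$ at each pull, and all other payoffs are 0.

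Failures lower $p$, and a success reveals a good arm. The index is therefore attained by pulling once and continuing only after a success:

$$G(p)=\frac{p\beta H(1+\delta\beta H)}{1+\delta p\beta H}.$$

Let $p_t$ be the belief after $t$ failures, starting from $p_0=1/H$, and let $\gamma_t=G(p_t)$. Then $\gamma_t=O(\nu^3e^{-t/\nu})$ for all $t$, and $\gamma_t-\gamma_{t+1}=\Theta(\nu^2)$ for $t\le\nu$.

For $t\le\nu$, combine a risky arm at $p_t$ with two constant arms of index $m=(\gamma_t+\gamma_{t+1})/2$, labelled so that they win ties. The Gittins strategy shows that $L^*\le2c$. There are two ways for $\pi$ to do badly.

- The risky arm's waiting index may be no higher than that of a constant arm. It is then never pulled, because a constant arm is always waiting. Lemma 1 gives $L(\pi)\ge(\gamma_t-m)/H$.
- The risky arm may be pulled first and, after a failure, pulled again. The second pull occurs and ends the game with probability at least $1/(2H)$. Hence $L(\pi)\ge(m-\gamma_{t+1})/(2H)$.

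In either case $L(\pi)=\Omega(\nu c)$ and we are done. Otherwise, for every $t\le\nu$, the in-use index at $p_{t+1}$ is below the waiting index at $p_t$.

Now take two risky arms at $p_0$. Until a success occurs, $\pi$ leaves an arm whenever it is one pull ahead of the other. With probability at least $1/2$ it makes $\nu$ switches, so $L(\pi)\ge\nu c/2$.

Compare the strategy that pulls arm 1 until it has failed $\tau=\lceil7\nu\ln\nu\rceil$ times, staying forever after a success, and then pulls arm 2 forever. If the game ends on arm 1, then $F\le\gamma_0$, and $F>0$ requires both $Y_1$ and $Y_2$ to exceed $\gamma_\tau$. If it ends on arm 2, then $F\le\gamma_\tau$. Since $P(Y_k>\gamma_\tau)\le(\tau+1)/H$,

$$L^*\le2c+\gamma_0\big((\tau+1)/H\big)^2+\gamma_\tau=O(c).\qquad\square$$

## 4. A Strategy with Polylogarithmic Loss Ratio

Subsection 4.1 replaces $F$ by a system of tolls. Subsection 4.2 identifies the arms responsible for these tolls, and subsection 4.3 defines the strategy. Subsection 4.4 proves the guarantee.

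Let $S$ and $J$ be the least integers with $2^{S-1}c\ge H^3\bar c$ and $2^{J-1}\ge H$. Put

$$\bar d=2^{S-1}c,\qquad M=SJ,\qquad\Lambda=640M^2,\qquad\langle u\rangle=\min(1,u).$$

### 4.1. Lines and Tolls

For each of the $S$ ***widths*** $d\in\{c,2c,4c,\dots,\bar d\}$, draw an independent shift $\xi_d$ uniformly from $[0,d)$. The points of $\xi_d+d\mathbb Z$ are the ***lines*** of width $d$. Almost surely each line $\ell$ has just one width, written $d(\ell)$.

- A pull ***crosses*** $\ell$ if it takes $Z_j$ from at most $\ell$ to above $\ell$. A pull from state $x$ can cross only lines $\ell\ge G(x)$.
- Arm $i$ ***holds*** $\ell$ if $Z_i>\ell$ and $Y_i>\ell-d(\ell)$. A line once held stays held.
- A pull incurs a ***toll*** $d(\ell)$ for each line $\ell$ that it crosses while another arm holds it.
- Arm $i$ is ***suspended on*** $\ell$ if $\ell-d(\ell)<g_i\le\ell<G_i$.

Let $h_i(\ell)$ be the probability, given the history, that $i$ holds $\ell$. Among lines of one width it is nonincreasing in $\ell$. If it is positive, then $G_i>\ell$ and $g_i>\ell-d(\ell)$. In that case $h_i(\ell)\ge1/H$, because $N_i$ equals the current position with probability $1/H$.

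Put $T(\ell)=\sum_ih_i(\ell)$ and $T_{-j}=T-h_j$. Let $p_j(x,\ell)$ be the probability that a pull of $j$ from state $x$ crosses $\ell$, and define

$$\Delta_j(x)=\sum_\ell d(\ell)\,p_j(x,\ell)\,\langle T_{-j}(\ell)\rangle,\qquad\Psi(u)=\sum_{\ell\ge u}d(\ell)\,\langle T(\ell)\rangle .$$

By independence, $\Delta_j(x)$ bounds the expected toll of that pull.

### 4.2. Panels

A ***panel*** consists of a line and an assignment of shares, summing to one, to the arms. For each width $d$ and each ***size*** $a\in\{2^{-1},\dots,2^{-J}\}$ there are two panels.

- The ***joint panel*** is at the highest line $\ell$ of width $d$ with $\sum_i\min(h_i(\ell),a)\ge2a$. Shares are proportional to $\min(h_i(\ell),a)$.
- The ***solo panel*** is at the highest line $\ell$ of width $d$ at which some arm has $h_i(\ell)\ge a$. One such arm has share one.

An arm with a positive share has index above the panel's line. Let $w_j$ be the sum of the shares of arm $j$ over all panels, so that $\sum_jw_j=2M$.

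**Lemma 2** *If $T_{-j}(\ell)>0$, there is a panel at or above $\ell$, of size $a>\langle T_{-j}(\ell)\rangle/4$, that is not a solo panel of $j$. If $T(\ell)>0$, there is a panel at or above $\ell$ of size $a>\langle T(\ell)\rangle/4$.*

**Proof:** Since $T_{-j}(\ell)\ge1/H$, there is a size $a$ with $2a\le\langle T_{-j}(\ell)\rangle<4a$. If $\sum_i\min(h_i(\ell),a)\ge2a$, the joint panel of width $d(\ell)$ and size $a$ will do.

Otherwise some $i\ne j$ has $h_i(\ell)>a$, and no other arm reaches $a$ at $\ell$ or at a higher line of that width. The solo panel then belongs to $i$. The second claim is proved in the same way, with no arm excluded. □

### 4.3. The Strategy

The strategy is a sequence of ***moves***. Each move uses one arm $j$, has a ***target*** $z<G_j$, and is assigned a ***budget*** $C$. Panels and the functions $\Delta_j$ and $\Psi$ are computed at the start of the move.

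***Visits.*** The target is the line of a panel, or $-\infty$. Arm $j$ is pulled until its index is at most $z$. However, before each pull, including the first, a bell ***rings*** with probability $\Delta_j(x)/(\Lambda c_j+\Delta_j(x))$, and a ring ends the visit.

Let $b(j,z)$ be the expected sum of $\Delta_j$ over the pulls made. At each step, $\Lambda c_j$ times the chance of a ring equals $\Delta_j(x)$ times the chance of a pull. Hence

$$b(j,z)=\Lambda c_j\,P(\text{ring})\le\Lambda c_j .\tag{4.1}$$

The same bound holds for the remainder of a visit in progress. The budget is $C=c_j+b(j,z)$.

We use two visits for each arm, when they exist. The ***long visit*** has the highest target with $b\ge c_j$. The ***short visit*** has the lowest target with $b<c_j$.

***Sprints.*** The target is any line below $G_j$. Arm $j$ is pulled until its index is at most $z$, with no bell. The game ends during the sprint exactly when $Z_j>z$, which has probability $s\ge1/H$. In that event all lines $\ell\ge Z_j$ are crossed, and otherwise none are. The budget is

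$$C=c_j\,\mathbf 1\{j\text{ is not suspended on }z\}+E[\Psi(Z_j);\,Z_j>z].$$

Let $\lambda$ be the least value of $C/s$. We use one sprint that attains it.

To bound $\lambda$, take an arm of highest index and the nearest line of width $c$ below that index. Between the two lies at most one line of each width, and no line at or above the index is held. Hence

$$\lambda\le H\bar c+2\bar d\le4^Sc .\tag{4.2}$$

***The strategy $\sigma$.*** If some arm has $G_j-g_j>\bar d$, follow the Gittins strategy from then on. We call this the ***fallback***.

Otherwise draw a move at random. Each long or short visit to $j$ has probability proportional to $w_j/C$, and the sprint has probability proportional to $1/C$. If $\lambda=0$, take the sprint. Carry out the move and repeat.³

> ³ No dynamic program on the product of the state spaces is needed. For finite-state arms, $h_i$ and $p_j$ are step functions for each width, and they and the budgets are obtained from linear systems on single arms. A move can thus be drawn in a number of arithmetic operations polynomial in $M$ and the total number of states. Visits that ring before their first pull change nothing and can be conditioned away.

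### 4.4. Performance of the Strategy

**Theorem 1** *In every Bandit problem of section 2.1, $L(\sigma)\le10^6M^3L^*$. Here $M=O(\log(2H)\log(2H\bar c/c))$.*

The proof has six steps. Steps 1 and 2 bound $L(\sigma)$ by the budgets of its moves. Steps 3 and 4 run an arbitrary rival strategy on the same sample paths and follow the order in which it reaches the arms. Step 5 shows that the randomly drawn move can be charged, with sufficient probability, to costs that the rival also bears or to a limited supply of tokens. Step 6 adds up the charges.

Let $\mathcal C$ be the expected sum of the budgets of all moves. It is finite, because budgets are bounded and every move makes a pull with probability bounded away from zero.

**Step 1:**

The rings on arm $j$ divide its moves into ***epochs***. By (4.1),

$$E\sum_{\text{rings}}c_j\le\mathcal C/\Lambda .\tag{4.3}$$

Unless the game ends, a move without a ring finishes at an index below every index of that arm seen earlier in the epoch. Such a move cannot increase $G_j-g_j$. We also have the following fact.

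(∗) *For each width, an epoch contains at most one move that does not ring and whose target is at or below a line of that width on which the arm is initially suspended. The first epoch contains none.*

In the first epoch, $G_j=g_j$ at the start of every move, so the arm is never suspended. Now suppose two such moves in one epoch involve lines $z$ and then $z'$, both of width $d$. The second starts with $g_j\le z'<G_j\le z$, so $z'\le z-d$. The first started with $g_j>z-d$. Thus $g_j$ has fallen during the epoch, which forces $G_j=g_j$ at the start of the second move. This is a contradiction.

The budgets cover all expected tolls and fees before the fallback, except the fees omitted from sprint budgets. By (∗), those total at most $S\sum_{\text{rings}}c_j$. Hence, counting only pulls before the fallback,

$$E[\text{fees}+\text{tolls}]\le(1+S/\Lambda)\,\mathcal C\le1.1\,\mathcal C .\tag{4.4}$$

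**Step 2:**

We show that $L(\sigma)\le11\,\mathcal C$. Consider the moment at which the game ends or the fallback begins. By Lemma 1, $F$ does not change afterwards. Let $k$ be as in (2.2), and put $Y^*=\max_iY_i$. Every arm except the one moved last has $Z_j-Y_j\le G_j-g_j\le\bar d$.

For each arm $j$, put $u_j=\min(Z_j,Y^*)-Y_j$. The lines of width $c$ in $[Y_j,Y_j+u_j)$ were crossed by $j$ while held by an arm attaining $Y^*$. Also, $u_j>0$ only if $j$ has paid a fee. Therefore $\sum_ju_j\le\text{tolls}+\text{fees}$.

For $j\ne k$, put $y_j=\min(Z_j-Y_j,\bar d)$. If $Z_j-Y_j>\bar d$, then $j$ was moved last, so $Z_j\le Z_k\le Y^*+\bar d$. In all cases, then, $Z_j-Y_j\le y_j+u_j$. Since $u_k=Y^*-Y_k$,

$$F\le\sum_{j\ne k}y_j+\text{tolls}+\text{fees}.$$

A term with $0<y_j<c$ is covered by a fee of arm $j$. If $y_j\ge c$, choose the width with $d\le y_j<2d$, and assign $j$ to the line $\ell$ of that width in $[Y_j,Y_j+d)$. Arm $j$ has crossed $\ell$ and has held it since.

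Suppose $m\ge1$ arms are assigned to $\ell$. All but the first to cross paid a toll there, and $Z_k>\ell$. There are two cases.

- If $Y_k>\ell-d$, then $k$ held $\ell$ from the outset or from its own crossing. At least $m$ tolls were then paid at $\ell$.
- If $Y_k\le\ell-d$, then $k$ paid a toll at $\ell-d$, a line that the assigned arms held from the outset.

So $m$ is at most the number of tolls paid at $\ell$ and $\ell-d$ together. Summing over lines gives $\sum y_j\le4\,\text{tolls}+\text{fees}$, and hence

$$F\le5\,\text{tolls}+2\,\text{fees}.\tag{4.5}$$

It remains to bound the fees paid during the fallback. The fallback begins only after a ring on the arm $j$ with $G_j-g_j>\bar d$. A ring requires $\Delta_j>0$, so some other arm $i$ has $G_i>G_j$.

With conditional probability $H^{-2}$, both $N_i$ and $N_j$ equal the current positions. Then $Z_i>Z_j$ and $Z_j-Y_j>\bar d$, so $F>\bar d$. Consequently

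$$EF\ge P(\text{fallback})\,\bar d/H^2\ge P(\text{fallback})\,H\bar c .$$

The right side bounds the expected fees during the fallback. Lemma 1, (4.5) and (4.4) now give $L(\sigma)\le E[5\,\text{fees}+10\,\text{tolls}]\le11\,\mathcal C$.

**Step 3:**

Fix any strategy $\pi$. Run it on the same paths and the same $N_k$, with its own independent randomization. Let $\Phi$ be the total of its fees. For $n\le N_i$ define

$$q_i(n,y)=P\big(Y_i>y\mid X_i(0),\dots,X_i(n),\ N_i\ge n\big).$$

This is nonincreasing in $y$, and is either zero or at least $1/H$. When $\pi$ is at positions $(m_i)$, put $q_i^*(y)=\max_{m_i\le n\le N_i}q_i(n,y)$. With $j$ denoting the arm pulled, define

$$Q=\sum_{\text{pulls of }\pi}\ \sum_{\ell\text{ crossed}}d(\ell)\Big\langle\sum_{i\ne j}q_i^*(\ell)\Big\rangle .$$

We claim that

$$E[16Q+\Phi]\le32M\,L(\pi).\tag{4.6}$$

Condition on the shifts, on the history of $\pi$ before a pull of $j$, and on the future of $j$. For $i\ne j$, the process $q_i(n,\ell)$, continued by $\mathbf 1\{Y_i>\ell\}$ after $N_i$, is a martingale in $[0,1]$. It starts at $q_i=q_i(m_i,\ell)$.

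The maximal inequality $P(q_i^*\ge v)\le q_i/v$ gives $Eq_i^*\le(1+\ln H)q_i\le Jq_i$. By concavity and independence,

$$E\Big\langle\sum_{i\ne j}q_i^*\Big\rangle\le J\Big\langle\sum_{i\ne j}q_i\Big\rangle\le2J\,P\big(\max_{i\ne j}Y_i>\ell\big).$$

The run of $\pi$ is independent of the shifts. Averaged over the shifts, the total width of the lines in an interval is $S$ times its length. Since $Y_i\le Z_i$, Lemma 1 gives $EQ\le2M\,EF$, where $F$ now belongs to $\pi$. This proves (4.6).

**Step 4:**

Fix a history $\mathcal H$ at which $\sigma$ is about to draw a move, with positions $(n_i)$. Panels, suspension, and the quantities $h_i,T,G_i,g_i,Z_i$ all refer to this history.

Say that $\pi$ ***reaches*** arm $j$ when it is about to pull $j$ at position $n_j$. Because $n_j\le N_j$, it reaches the arm on which its game ends. The ***checkpoints*** are the moments at which $\pi$ reaches an arm, followed by the end of its game.

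At a checkpoint, let $j$ be the arm being reached, or the last arm pulled if the game has ended. Let $R$ be the set of arms reached at earlier checkpoints. With $\pi$ at positions $(m_i)$, put

$$\hat q_i(y)=\max\{q_i(n,y):m_i\le n\le n_i\},$$

with $\hat q_i=0$ if $m_i>n_i$. Let $\hat T_{-j}$ be the sum of the $\hat q_i$ omitting arm $j$, and $\hat T_{-i,-j}$ the sum omitting arms $i$ and $j$.

Each $\hat q_i$ is nonincreasing from one checkpoint to the next, and $\hat q_i\le q_i^*$ for $i\ne j$. For $i\notin R$ we have $m_i\le n_i$, so

$$\hat q_i(\ell)\ge q_i(n_i,\ell),\qquad\hat q_i(\ell-d(\ell))\ge h_i(\ell).\tag{4.7}$$

We now scan the checkpoints in order, using these definitions.

- A panel is ***intact*** if the share of $R$ is at most $1/4$.
- A panel of size $a$ at line $\ell$ is ***hidden*** if it is intact, is not a solo panel of $j$, and has $\hat T_{-j}(\ell)<a/4$.
- The ***floor*** is the highest line of a panel hidden at this or an earlier checkpoint. It is $-\infty$ if there is none.
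- The scan ***stops*** if some panel at or above the floor gives $R\cup\{j\}$ a share above $1/4$.

Let $B$ be the event that the scan never stops. The floor never falls. So at every checkpoint up to and including the stop, all panels at or above the floor are intact. At any such checkpoint, with floor $z$, two statements hold.

**(a)** *For every line $\ell>z$, $\langle\hat T_{-j}(\ell)\rangle\ge\langle T_{-j}(\ell)\rangle/16$. At the end of the game, $T$ may replace $T_{-j}$.*

If $T_{-j}(\ell)>0$, the panel supplied by Lemma 2 lies above the floor. It is thus intact and not hidden, so $\hat T_{-j}(\ell)\ge a/4$. At the end of the game $j\in R$, so no intact panel is a solo panel of $j$, and the second part of Lemma 2 applies.

**(b)** *If $z$ is finite, some arm is suspended on $z$. Moreover, let $d$ and $a$ be the width and size of the panel that set the floor. Either $j$ is suspended on $z$, or for some arm $i$, possibly equal to $j$,*

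$$\hat T_{-i,-j}(z)<a/4,\qquad\hat T_{-i,-j}(z-d)\ge a/2 .\tag{4.8}$$

To see this, consider any checkpoint at which this panel is intact and is not a solo panel of the current arm. The arms outside $R$, other than the current arm, then have $\sum h(z)\ge a/2$. For a solo panel this is immediate. For a joint panel, the arms outside $R$ contribute at least $3a/2$ to the capped sum, and the current arm contributes at most $a$.

Apply this at the checkpoint where the panel was hidden, and call that checkpoint's arm $i$. By (4.7), the same arms have $\sum q(n,z)<a/4$. So one of them has $h(z)>q(n,z)$. These two probabilities are equal when $g>z$, so that arm has $g\le z$. Since $h(z)>0$, it is suspended on $z$. For a solo panel, this argument applies to the panel's own arm.

Return to the present checkpoint. If the panel is a solo panel of $j$, we have just shown that $j$ is suspended on $z$. Otherwise the arms outside $R\cup\{j\}$, which exclude $i$, have $\sum h(z)\ge a/2$. Then (4.7) gives the second inequality in (4.8). The first holds because the $\hat q$'s have not increased. This proves (b).

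**Step 5:**

Call $j$ ***good*** if $\pi$ reaches it no later than the stop, and the floor at that checkpoint is below $G_j$. If the scan stops, the responsible panel has good arms with total share above $1/4$. Hence

$$\sum_jw_j\,P(j\text{ good}\mid\mathcal H)\ge\tfrac14\big(1-P(B\mid\mathcal H)\big).\tag{4.9}$$

We give each move a nonnegative ***credit***.

- A long visit to $j$ receives 16 times the terms of $Q$ for the pulls that both it and $\pi$ make. It also receives $\Lambda c_j$ for each of its pulls that is the last pull of a spell of $\pi$.
- A short visit to $j$ receives a ***token*** worth $2c_j$ if $j$ is good, the target is at or below the floor at $j$'s checkpoint, and the bell does not ring.
- The sprint receives $s\min\{\lambda,E[16Q+\Phi\mid\mathcal H]\}$.

***Visits.*** Condition on $\mathcal H$ and on the run of $\pi$ up to the checkpoint of a good arm $j$. Neither reveals anything about $j$ beyond position $n_j$. The floor $z$ is an admissible target. We show that one of the two visits to $j$ has expected credit at least $C/2$.

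Suppose $b(j,z)<c_j$. Then the short visit exists and has target at most $z$. By (4.1) it rings with probability at most $1/2$. Its expected credit is at least $c_j\ge C/2$.

Suppose instead that $b(j,z)\ge c_j$. Then the long visit exists and has target at least $z$, so it crosses only lines above $z$. Split its pulls into those belonging to the current spell of $\pi$ and those coming after it.

During that spell the other arms of $\pi$ do not move. By (a) and $\hat q_i\le q_i^*$, the expected sum of $\Delta_j$ over the first group is at most the expected credit from $Q$. By (4.1), the expected sum over the second group is at most $\Lambda c_j$ times the probability that the visit makes the last pull of the spell. The expected credit is thus at least $b\ge C/2$.

***The sprint.*** Suppose $\lambda>0$. The set $\{u:\Psi(u)<\lambda\}$ has the form $(z',\infty)$ for a line $z'$. For every arm $j$,

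$$c_j\ge E\big[(\lambda-\Psi(Z_j))^+\mid\mathcal H\big].$$

Indeed, the right side is zero if $G_j\le z'$. Otherwise the inequality follows from $C\ge\lambda s$ for the sprint on $j$ with target $z'$.

Whether $\pi$ reaches $j$ is independent of $Z_j$ given $\mathcal H$, and $\pi$ pays a fee on every arm it reaches. So if $k$ is the arm on which its game ends,

$$E[\Phi\mid\mathcal H]\ge E\big[(\lambda-\Psi(Z_k))^+\mid\mathcal H\big].$$

On $B$, let $z$ be the final floor. The pulls of $k$ by $\pi$ cross every line $\ell\ge Z_k$. At each such crossing, $q_i^*$ is at least the final $\hat q_i$. By (a),

$$16Q\ge\sum_{\ell\ge Z_k,\ \ell>z}d(\ell)\langle T(\ell)\rangle .$$

If $Z_k>z$, this sum is $\Psi(Z_k)$. Otherwise it runs over all lines above $z$. By (b) some arm is suspended on $z$, and its sprint with target $z$ has no fee in its budget. That sprint has $C/s$ no larger than the sum, so the sum is at least $\lambda$.

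In both cases $16Q+(\lambda-\Psi(Z_k))^+\ge\lambda$ on $B$. The sprint's credit is therefore at least $s\lambda P(B\mid\mathcal H)=C\,P(B\mid\mathcal H)$.

***The draw.*** Let $\Sigma$ be the normalizing constant of the draw, which is independent of $\pi$'s run given $\mathcal H$. The expected budget is at most $(4M+1)/\Sigma\le5M/\Sigma$. By (4.9), the expected credit is at least

$$\frac1\Sigma\Big[\frac{1-P(B\mid\mathcal H)}8+P(B\mid\mathcal H)\Big]\ge\frac1{8\Sigma}.$$

When $\lambda=0$ the budget is zero. Summing over all moves,

$$\mathcal C\le40M\cdot E[\text{total credit}].\tag{4.10}$$

**Step 6:**

***Long visits.*** Strategy $\sigma$ pulls each arm at each position at most once. The long visits therefore receive at most $16Q+\Lambda\Phi$ in total.

***Sprints.*** Let $s_t$ be the probability that the $t$-th sprint ends the game. Call that sprint early if $s_1+\dots+s_{t-1}<2S$. The early $s_t$ sum to at most $2S+1$, and each is determined by its history and the draw. The early sprints thus receive at most $(2S+1)E[16Q+\Phi]$ in expectation.

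The expected sum of the remaining $s_t$ is the probability that the game ends in a sprint that is not early. This is at most $e^{-2S}$, because the survival indicator multiplied by $\exp(\sum s_t)$ is a supermartingale. By (4.2), these sprints receive at most $c\le L(\pi)$ in expectation.

***Tokens.*** Label a token on arm $j$ by its epoch and by the spell in which $\pi$ reaches $j$. Both labels advance monotonically as $\sigma$ proceeds. The number of distinct pairs of labels is therefore at most the number of $\pi$'s spells on $j$ plus the number of rings on $j$.

Fix a pair of labels. At most one token has floor $-\infty$, since that visit ends the game. By (∗), at most $S$ tokens have $j$ suspended on the floor. By (b), every other token satisfies (4.8) for some $(d,a)$. We show that at most two do so for each $(d,a)$.

Suppose three do, in time order, with floors $z_1,z_2,z_3$ and omitted arms $i_1,i_2,i_3$. They lie in one epoch, so $z_2\le z_1-d$ and $z_3\le z_2-d$. They lie in one spell, so the positions $m_i$ for $i\ne j$ are the same for all three, while the $n_i$ can only increase. Thus each $\hat q_i(y)$ with $i\ne j$ is nondecreasing from token to token, and also as $y$ falls.

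The first token shows that $\hat T_{-j}(z_2)\ge a/2$ at the second. Since $\hat T_{-i_2,-j}(z_2)<a/4$ there, we have $i_2\ne j$ and $\hat q_{i_2}(z_2)>a/4$. The second token also has $\hat T_{-i_2,-j}(z_2-d)\ge a/2$.

At the third token and at level $z_3$, arm $i_2$ therefore contributes more than $a/4$, and so do the remaining arms other than $j$ taken together. Omitting any single arm leaves more than $a/4$. This contradicts (4.8).

Each pair of labels thus carries at most $1+S+2M\le4M$ tokens. By (4.3), the tokens have expected total value at most $8M(E\Phi+\mathcal C/\Lambda)$.

***Conclusion.*** Adding the three kinds of credit, and using (4.6), $E\Phi\le L(\pi)$ and $2S+1\le3M$, we obtain

$$E[\text{total credit}]\le\big(32M+\Lambda+96M^2+1+8M\big)L(\pi)+\frac{8M\,\mathcal C}{\Lambda}\le777M^2L(\pi)+\frac{\mathcal C}{80M}.$$

By (4.10), $\mathcal C\le80\cdot777\,M^3L(\pi)$. Step 2 then gives $L(\sigma)\le10^6M^3L(\pi)$. Since $\pi$ was arbitrary, Theorem 1 follows. □
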